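# WHEN ROBUSTNESS FORCES OPTIMALITY: WASSERSTEIN THRESHOLDS FOR COMBINATORIAL OPTIMIZATION SOLVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The robustness of a combinatorial optimization (CO) solver has recently been certified through the 1-Wasserstein distance between its cost distributions on nearby instances. We ask whether the order of this distance matters, and whether an efficient solver can be as robust as an exact one. Both answers are governed by sharp thresholds. For edge perturbations of vertex cover, consider solvers whose covers contain no redundant vertex. For every p ≤ 2, a linear-time solver has p-Wasserstein sensitivity exactly 1, the same as an exact solver. For p > 2, it has sensitivity at most n^{1−2/p}, and no polynomial-time solver improves the exponent unless NP = RP. For deterministic solvers the optimal exponent is 1 unless P = NP. The upper bound strengthens the expected-recourse theorem for random greedy independent sets, for edge updates, from the first moment to the second with the same constant. The lower bounds assume no approximation guarantee: stability of the cost alone forces a solver to solve an NP-hard problem. For real-valued perturbations of linear objectives, the threshold is p = 1, above which every stable approximation algorithm is exact. Finally, we give enhancement methods that reach sensitivity εn deterministically, and (1+o(1))n/ln n with a fixed random seed.

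## 1 INTRODUCTION

A small change to a CO instance can sharply worsen the solution returned by a heuristic. ROCO [12] documents this by searching for relaxations of an instance on which a solver does worse. A recent framework [1] adds certification. It smooths the solver with random noise and bounds the 1-Wasserstein (W₁) distance between the resulting cost distributions. It also enhances solvers by looking for *easy instances*, which have additional constraints and yet lead the solver to a better solution.

The order 1 is adopted in [1] as a choice that loses no generality. However, W₁ gives little weight to rare, large failures. A W_p bound of λ says that, under the optimal coupling, the cost moves by s or more with probability at most (λ/s)^p. One would therefore like p to be large. Nothing in the optimization problem prevents this. An exact vertex cover solver changes its cost by at most 1 per edge, and so it is robust in every order. This suggests a question:

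*In which Wasserstein orders can an efficient solver be as robust as an exact one?*

Some restriction is needed, since a solver can stabilize its cost by waste, for example by returning all vertices. We require only that no single vertex can be dropped from the returned cover. Any solver can meet this requirement by a linear-time pruning pass that never increases its cost.

Existing sensitivity lower bounds [3; 5; 6] do not answer the question. They measure changes in the *solution* and apply to exact solvers too, whereas an obstruction to stable *cost* has to be computational. We find such an obstruction and determine where it begins. **Our contributions are as follows.**

**1) Sharp thresholds:** Under binary perturbation of vertex cover, the optimal sensitivity exponent in polynomial time is max{0, 1−2/p}, assuming NP ≠ RP. Under real-valued perturbation of a linear objective, p = 1 is the only order in which an inexact approximation algorithm can be stable.

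**2) New techniques:** We prove a sharp second-moment bound for random greedy. We also construct a path of instances along which a stable solver cannot leave the near-optimal costs, even though its solution may change arbitrarily at every step.

**3) Consequences for enhancement:** Unless P = NP, every efficient deterministic solver with pruned outputs has instances where *one* added constraint improves its solution by n^{1−ε}. We give enhancement methods showing that this cannot be raised to a universal constant fraction of n.

## 2 PRELIMINARIES AND RELATED WORK

The closest works are [1], which supplies the robustness metric and the perturbation models, and Censor-Hillel, Haramaty and Karnin [3]. The latter prove that one edge or vertex update changes at most one vertex of the random greedy independent set in expectation. Appendix A discusses other work and the origins of our tools.

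### 2.1 CO Problem Setting and Robustness Metric

A possibly randomized solver f returns a feasible solution to an instance Q. Let F_Q be the cumulative distribution function (CDF) of its actual cost c(f(Q), Q). For 1 ≤ p ≤ ∞, define

$$W_p(F,F')=\big\|F^{-1}-F'^{-1}\big\|_{L^p(0,1)}. \tag{1}$$

This equals the minimum of ‖Y−Y′‖_p over all couplings of the two distributions. We always evaluate the solution on the instance given to the solver, and any smoothing noise counts as internal randomness. The smoothed CDF of [1] instead evaluates it on the noisy instance.

### 2.2 Perturbation Models

**Binary perturbation.** An instance of minimum vertex cover (MVC) is a graph G on V = {1,…,n}, and a perturbation adds or deletes an edge. A solver is *irredundant* if it always returns an inclusion-minimal cover, that is, the complement of a maximal independent set. Its sensitivity and its one-sided sensitivity are

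$$\Lambda_p(f,n)=\max_{G,e}W_p(F_G,F_{G+e}),\qquad \Lambda_p^+(f,n)=\max_{G,e}\big\|(F_G^{-1}-F_{G+e}^{-1})_+\big\|_{L^p(0,1)}, \tag{2}$$

where e ranges over the non-edges of G. We have Λ_p⁺ ≤ Λ_p, and m edge changes move the cost distribution by at most mΛ_p. The one-sided quantity measures how much an added constraint can help. For a deterministic solver, neither quantity depends on p.

Comparing the empty graph with a single edge shows that every irredundant solver has Λ_p ≥ 1 for n ≥ 2. Exact solvers attain 1.

**Tightness perturbation.** Fix a nonempty feasible set 𝒳 ⊆ {0,1}^d. An instance is a vector H in a convex domain 𝒟 ⊆ (0,∞)^d, and the cost of x is ⟨H,x⟩. The asymmetric traveling salesman problem (ATSP) has this form. A solver is *p-stable* if H ↦ F_H is Lipschitz in W_p on every compact subset of 𝒟. The Lipschitz constant may be arbitrarily large.

### 2.3 Random Greedy

Write N(v) and N[v] for open and closed neighborhoods, and α(G) for the independence number. Given an order π of V, the greedy algorithm repeatedly selects the first remaining vertex and removes its closed neighborhood. The selected vertices form a maximal independent set I(G,π).

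The solver RG returns V∖I(G,π) for a uniformly random π. It is irredundant and runs in linear time. Veldt [17] proved that its expected cost is at most twice the optimum.

## 3 METHODOLOGY

Sec. 3.1 locates the thresholds in the two perturbation models. Sec. 3.2 shows how far deterministic solvers can be improved. All proofs are in Appendix B.

### 3.1 Certified Robustness of CO Solvers and Its Limits

We start with a certificate that holds for every instance and needs no sampling.

**Theorem 3.1 (Optimal Guarantee against Binary Perturbation).** *For every graph G and non-edge e,*

$$\mathbb E_\pi\,\big|I(G,\pi)\,\triangle\, I(G+e,\pi)\big|^2\le 1. \tag{3}$$

*Consequently, for n ≥ 2, we have Λ_p(RG,n) = 1 when 1 ≤ p ≤ 2, and Λ_p(RG,n) ≤ n^{1−2/p} when 2 < p ≤ ∞.*

An edge update thus changes s or more vertices with probability at most 1/s². The first-moment theorem gives 1/s, which [3] shows to be unimprovable when vertex deletions are allowed.

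For the converse, let K[M] be the *blow-up* of a graph K. Each vertex becomes an independent class of M copies, and each edge becomes a complete bipartite graph.

**Theorem 3.2 (Robustness Forces Near-Optimality).** *Let f be irredundant, let K have maximum degree Δ, and let M ≥ 10 be an integer. Let n be the number of vertices of K[M], and put λ = Λ_p⁺(f,n). For p < ∞,*

$$\Pr\Big[\,|f(K[M])|>\mathrm{OPT}(K[M])+\Delta M\,\Big]\le \frac{n^2}{2}\Big(\frac{5\lambda}{M}\Big)^p. \tag{4}$$

*For p = ∞, the probability is zero whenever λ < M/5.*

This statement is unconditional and assumes nothing about running time or approximation ratio. The proof reaches K[M] by deleting at most n²/2 edges from a graph on which every minimal cover is good. The deletions are ordered so that the cost can escape only by a jump of at least M/5. The quadratic length of this path is the source of the threshold p = 2.

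**Corollary 3.3 (The Threshold at p = 2).** *Fix ε > 0.*

*(a) Let 2 < p ≤ ∞. Unless NP = RP, no randomized polynomial-time irredundant solver has Λ_p⁺(f,n) = O(n^{1−2/p−ε}). The same holds for Λ_p.*

*(b) Unless P = NP, for every deterministic polynomial-time irredundant solver f and infinitely many n, there are an n-vertex graph G and a non-edge e with*

$$|f(G+e)|\le |f(G)|-n^{1-\varepsilon}.$$

Both parts remain true if each returned cover is only required to contain a minimal cover with at most n^{1−ε} fewer vertices (Appendix B.3).

With real-valued perturbations, a path can be divided into arbitrarily small steps. This lowers the threshold to 1.

**Theorem 3.4 (The Threshold at p = 1 for Tightness Perturbation).**

*(a) Let p > 1 and let f be p-stable. For each x ∈ 𝒳, the probability that f returns x is constant on the set of instances whose unique optimum is x.*

*(b) Suppose in addition that 𝒟 = (0,∞)^d and that the expected cost of f is always at most ρ·OPT, for some finite ρ. Then, on every instance, f returns an optimal solution with probability one.*

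*(c) On (0,∞)^d, for every ε > 0, one call to a solver with expected ratio ρ gives a 1-stable solver with expected ratio e^ε ρ.*

Part (c) is the standard smoothing argument. We include it to show that the condition p > 1 is necessary.

### 3.2 Robustness Enhancement Method

The enhancement in [1] keeps the best solution found on nearby instances. We use such solutions to define a stable *target size*, and then walk through maximal independent sets until we come close to that size.

**Theorem 3.5 (Deterministic Enhancement).** *For every deterministic MVC solver f and integer 1 ≤ L ≤ n, there is a deterministic irredundant solver f_L with*

$$|f_L(G)|\le|f(G)|\ \text{ for all }G,\qquad \Lambda_\infty(f_L,n)<2L.$$

*It uses n^{O(n/L)} time and calls to f.*

Hence, for each fixed ε > 0, every efficient deterministic solver can be given sensitivity at most εn for large n, in polynomial time and without worsening any answer. With a fixed random seed, Eq. (3) gives sublinear sensitivity in polynomial time.

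**Theorem 3.6 (Sublinear Sensitivity with a Fixed Seed).** *For n ≥ 3, there is a deterministic polynomial-time irredundant solver f_r, indexed by a list r of 4n⁴ orders of V, with the following property. With probability at least 1−2^{−n} over a uniformly random list,*

$$\Lambda_\infty(f_r,n)\le \frac{n}{\ln n}+2\sqrt n .$$

This guarantee holds for all graphs at once, so the attacker may know the seed.

## 4 WORKED EXAMPLES

Our results are theoretical and we report no experiments. We illustrate them on two tasks from [1].

**Task I: Minimum Vertex Cover.** Let G be a star with n−2 leaves together with an isolated vertex, where n ≥ 4. Let e join the isolated vertex to the center. On G, RG pays n−2 with probability 1/(n−1) and otherwise pays 1. On G+e, it pays n−1 with probability 1/n and otherwise pays 1. Therefore

$$W_p(F_G,F_{G+e})^p=\frac1n+\frac{(n-3)^p}{n(n-1)}.$$

So Theorem 3.1 is asymptotically exact for every p ≥ 2, including its constant. A solver can of course be patched to handle stars. Corollary 3.3 says that, unless NP = RP, every efficient patch leaves the same exponent on other graphs.

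**Task II: Metric ATSP.** Positive directed metrics on N cities form a convex domain with nonempty interior. For a tour x, define the distance from one city to another as the number of forward steps between them along x. In this metric x costs N and every other tour costs at least 2N. Nearest Neighbor solves these instances exactly.

Suppose a solver solves them exactly and is p-stable for some p > 1. By Theorem 3.4(a), it solves every metric instance that has a unique optimum. Such instances are dense, so by continuity it solves every metric instance.

## 5 CONCLUSION AND OUTLOOK

The Wasserstein order determines whether robustness is cheap or as hard as exact optimization. The transition occurs at p = 2 for edge perturbations of irredundant vertex cover solvers, and at p = 1 for real-valued perturbations of linear objectives. These are worst-case statements, and they do not preclude good certificates on particular instances. Above p = 2 we determine the exponent but not the subpolynomial factors. Removing the seed from Theorem 3.6 and finding analogues for DAG scheduling and vehicle routing remain open.

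## A RELATED WORK

### A.1 Sensitivity of CO Solvers

Average sensitivity [16] and Lipschitz continuity [10] measure the movement of solutions in earth mover's distance. Polynomial lower bounds on solution sensitivity are known for good approximation algorithms [5; 6], and deterministic maintenance of a maximal independent set can require linearly many changes [3]. These bounds are information-theoretic. They do not bound cost sensitivity, because distant solutions can have equal costs.

Following a stable algorithm along a path of instances is familiar from overlap gap arguments [7], where the gap separates solutions. Our gaps are in the set of attainable costs, and they move along the path. The principle behind Theorem 3.4(a), that a Lipschitz curve in W_p with p > 1 cannot carry mass across a gap, is known in optimal transport (see [11]). We apply it to show that stable approximation algorithms are exact.

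### A.2 Greedy Independent Sets

Potential-function analyses of random greedy appear in [2; 4], and [15] proves the first-moment deletion bound of [3] by conditioning on the first vertex. We use the same conditioning. To our knowledge, the quadratic potential in Lemma B.1 and the bound (3) are new.

Theorem 3.5 uses McShane's Lipschitz envelope [13] and a degree-based branching in the spirit of Kleitman and Winston [9]. The counting in Lemma B.5 is related to Nagy's bound on the number of k-dominating independent sets [14].

## B PROOF DETAILS OF THEORETICAL RESULTS

### B.1 Proof of Theorem 3.1

Fix a graph G. For A ⊆ V, let I(A) be the greedy set of G[A] under the restriction of π. Let e(S,C) count the edges between disjoint sets S and C.

**Lemma B.1.** *For A, B ⊆ V, put S = A△B, C = A∩B and D = |I(A)△I(B)|. Then*

$$\mathbb E D\le |S|,\qquad \mathbb E D^2\le |S|^2+e(S,C).$$

*Proof.* We use induction on t = |A∪B|, the case t = 0 being trivial. Write σ = |S| and b = e(S,C). For w ∈ S, let k_w be its number of neighbors in C. For w ∈ C, let k_w be its number of neighbors in S. Then Σ_{w∈S} k_w = Σ_{w∈C} k_w = b.

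Condition on the first vertex w of A∪B. The order of the other vertices remains uniform. Processing w leaves a pair of sets with a smaller union. Denote their symmetric difference by S_w, their intersection by C_w, and the discrepancy of their greedy sets by D_w.

*Case w ∈ C.* Both runs select w, so D = D_w, S_w = S∖N(w) and C_w = C∖N[w]. By induction,

$$\mathbb E[D\mid w]\le\sigma-k_w,\qquad \mathbb E[D^2\mid w]\le(\sigma-k_w)^2+e(S_w,C_w). \tag{5}$$

*Case w ∈ S.* One run selects w and removes N[w], while the other is unchanged. Thus D = 1+D_w, C_w = C∖N(w), and S_w ⊆ (S∖{w}) ∪ (C∩N(w)). In particular 1+|S_w| ≤ σ+k_w. Using both induction hypotheses,

$$\mathbb E[D\mid w]\le\sigma+k_w,\qquad \mathbb E[D^2\mid w]\le(\sigma+k_w)^2+e(S_w,C_w). \tag{6}$$

Averaging the first-moment bounds over w gives 𝔼D ≤ σ.

For the second moment, put q_S = Σ_{w∈S} k_w² and q_C = Σ_{w∈C} k_w². The squared terms in (5) and (6) sum to

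$$t\sigma^2+q_S+q_C. \tag{7}$$

Let P count the triples (s,c,c′) ∈ S×C×C in which sc and cc′ are edges and sc′ is not.

Selecting w ∈ C removes the S–C edges whose endpoint in S is adjacent to w. Summed over w, there are q_S of these. It also removes the edges sc with s ∉ N(w) and c ∈ N(w). Summed over w, there are P of these. Hence

$$\sum_{w\in C}e(S_w,C_w)\le|C|\,b-q_S-P. \tag{8}$$

For w ∈ S,

$$e(S_w,C_w)\le b-e(S,\,C\cap N(w))+e(C\cap N(w),\,C\setminus N(w)).$$

Summing over w ∈ S gives

$$\sum_{w\in S}e(S_w,C_w)\le|S|\,b-q_C+P. \tag{9}$$

The bounds (7), (8) and (9) add up to t(σ²+b). Dividing by t completes the induction. ∎

We now prove (3) by induction on n. Let e = uv, take neighborhoods in G, and let D be the size of the symmetric difference in (3). Condition on the first vertex w.

- If w ∈ N(u)∪N(v), an endpoint of e is removed. The remaining graphs coincide, so D = 0.
- If w = u, the remaining graphs are G−N[u] and the same graph without v. Lemma B.1 gives 𝔼[D² | w] ≤ 1+|N(v)∖N(u)|. The case w = v is symmetric.
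- For each of the other n−2−|N(u)∪N(v)| vertices, the remaining graphs are smaller and differ only in e. Induction gives 𝔼[D² | w] ≤ 1. This case does not occur when n = 2.

Since |N(v)∖N(u)|+|N(u)∖N(v)| ≤ |N(u)∪N(v)|, these bounds sum to at most n. Thus 𝔼D² ≤ 1.

Under the coupling given by a common order, the costs differ by at most D ≤ n. For p ≤ 2 we have ‖D‖_p ≤ 1, and the matching lower bound was noted in Sec. 2.2. For finite p > 2 we have 𝔼D^p ≤ n^{p−2}. The case p = ∞ is immediate. ∎

### B.2 Proof of Theorem 3.2

Put G = K[M] and T = (α(K)−Δ)M. Since α(G) = α(K)M, we must bound the probability that the independent set V∖f(G) has size less than T. We may assume that K has an edge.

We repeatedly use the following observation. In an induced subgraph of G, a maximal independent set contains all or none of the vertices present from each class. This holds because those vertices are nonadjacent and have the same neighbors.

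**The path.** Let Z be the union of the classes of a maximum independent set of K. List the remaining vertices as w₁,…,w_N, one class after another. For 1 ≤ j ≤ N and 0 ≤ i ≤ j−1, obtain G_{j,i} from G by adding every pair w_k w_l with k < l such that

$$l>j,\qquad\text{or}\qquad l=j\ \text{ and }\ k>i .$$

In G_{1,0}, the vertices outside Z form a clique. Passing from G_{j,i} to G_{j,i+1} deletes at most one edge. Moreover G_{j,j−1} = G_{j+1,0} for j < N, and G_{N,N−1} = G. This defines a path with N(N−1)/2 ≤ n²/2 steps. The path depends on an optimal solution, but it is used only in the analysis.

**Lemma B.2.** *Every maximal independent set J of G_{j,i} satisfies*

$$|J|\equiv 0,\ \ 1,\ \ j-1\ \text{ or }\ i+1\pmod M.$$

*In G_{1,0}, it also satisfies |J| ≥ T.*

*Proof.* Suppose J contains some w_l with l > j. This vertex is adjacent to all other vertices outside Z, so J = {w_l} ∪ (Z∖N_G(w_l)). Thus |J| ≡ 1.

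Suppose J contains w_j. Then J∖{w_j} is a maximal independent set of the subgraph of G induced by (Z∪{w₁,…,w_i})∖N_G(w_j). This vertex set consists of whole classes and at most one partial class, which has i mod M vertices. Thus |J| ≡ 1 or i+1.

Otherwise J is a maximal independent set of G[Z∪{w₁,…,w_{j−1}}], so |J| ≡ 0 or j−1.

In G_{1,0}, the set J is either Z or {w} ∪ (Z∖N_G(w)) for a single vertex w. That vertex is adjacent to at most Δ classes, so |J| ≥ T. ∎

**Lemma B.3.** *For each graph on the path, choose the size y_{j,i} of one of its maximal independent sets, with y_{j,j−1} = y_{j+1,0}. If y_{j,i}−y_{j,i+1} < M/5 at every step, then y_{N,N−1} ≥ T.*

*Proof.* Put m = T−M/2. We claim that y_{j,0} ≥ m implies y_{j,j−1} ≥ m. Since y_{1,0} ≥ T, the claim shows that the final size is at least m. The final size is a multiple of M, so it is then at least T.

Fix j with y_{j,0} ≥ m. Let s be the unique integer in (T−M, T] with s ≡ j−1 (mod M), and define the open interval

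$$U=\begin{cases}(m,\ T),& s<m,\\ (T-M+1,\ m),& s\ge m.\end{cases}$$

This interval contains no integer congruent to 0, 1 or j−1. Its length is at least M/2−1 ≥ 2M/5.

We have y_{j,0} ≥ sup U. In the second case this is the hypothesis. In the first case it holds because y_{j,0} has residue 0, 1 or j−1, and [m,T) contains no such integer.

Let z be the midpoint of U. Suppose that some step satisfies y_{j,i} ≥ z > y_{j,i+1}. The drop is smaller than M/5, so both values lie in U. Lemma B.2 then forces y_{j,i} ≡ i+1 and y_{j,i+1} ≡ i+2. The drop is therefore positive and congruent to −1, so it is at least M−1. This is a contradiction, and hence y_{j,j−1} ≥ z.

If s < m, then z > m and the claim follows. If s ≥ m, suppose that y_{j,j−1} < m. Then y_{j,j−1} ∈ U, so its residue is j. The integer y_{j,j−1}−1 lies in (T−M, m) and has residue j−1. It must equal s, contradicting s ≥ m. ∎

**Completing the proof.** Draw a single uniform ξ ∈ (0,1) and set y_{j,i} = n−F^{-1}_{G_{j,i}}(ξ). Since f is irredundant, each y_{j,i} is the size of a maximal independent set of G_{j,i}. By (2), the positive part of each drop has L^p norm at most λ.

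For finite p, Markov's inequality bounds the probability of a drop of at least M/5 by (5λ/M)^p at each step. A union bound and Lemma B.3 give (4). For p = ∞ and λ < M/5, almost surely no such drop occurs. ∎

### B.3 Proof of Corollary 3.3

Given a graph K₀ of maximum degree at most three and an integer k, deciding whether α(K₀) ≥ k is NP-complete [8]. Let K₀ have h ≥ 10 vertices, and let K consist of four disjoint copies of K₀. Set M = h^{⌈2/ε⌉} and n = 4hM. Then n is polynomial in h, and n^ε ≥ h².

Suppose λ = Λ_p⁺(f,n) ≤ Cn^{1−2/p−ε}. For large h,

$$\frac{5\lambda}{M}\le 20Ch\,n^{-2/p-\varepsilon}\le\frac{20C}{h}\,n^{-2/p}<n^{-2/p}.$$

By Theorem 3.2, with probability at least 1/2, the complement of f(K[M]) is the blow-up of an independent set of K of size at least 4α(K₀)−3. Its restriction to one of the four copies then has size α(K₀).

Accept if one of the four restrictions has at least k vertices. This never accepts a no-instance, so NP = RP. This proves (a).

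If (b) fails, then Λ_∞⁺(f,n) < n^{1−ε} for all large n. The same algorithm with p = ∞ is then deterministic, so P = NP. ∎

**Redundant vertices.** Suppose each output only contains a minimal cover with at most a = n^{1−ε} fewer vertices. For large h we have a ≤ M/10. For each graph on the path and each possible value y, fix a size in [y, y+a] attained by a maximal independent set.

If every original drop is below M/10, every drop of the replaced sizes is below M/5. Lemma B.3 then shows that the final independent set has size at least T−a. Any maximal extension of it has size divisible by M, and hence at least T. So (4) holds for the pruned output with 10 in place of 5, and the reduction goes through.

### B.4 Proof of Theorem 3.4

(a) Since W₂ ≤ W_∞, we may assume p < ∞. The set of instances with unique optimum x is convex. Let H_t, for 0 ≤ t ≤ 1, be a segment in it, and put q(t) = Pr[f(H_t) = x]. By compactness, there is γ > 0 such that every other solution costs at least γ more than x throughout the segment.

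For t and t′ sufficiently close, the cost of x changes by at most γ/2. In any coupling of the two cost distributions, exactly one of the costs is optimal with probability at least |q(t)−q(t′)|. On that event the costs differ by at least γ/2. Hence

$$|q(t)-q(t')|\le(2/\gamma)^p\,W_p(F_{H_t},F_{H_{t'}})^p\le C|t-t'|^p .$$

As p > 1, the derivative of q vanishes everywhere, so q is constant.

(b) Let H have unique optimum x, with gap at least γ > 0. For 0 < t ≤ 1, obtain H^t by multiplying the coordinates in the support of x by t. Every feasible x′ ≠ x satisfies

$$\langle H^t,x'-x\rangle\ge\langle H,x'-x\rangle\ge\gamma .$$

So x remains the unique optimum, and by (a) the probability q of returning it does not depend on t. The approximation guarantee gives (1−q)γ ≤ ρt⟨H,x⟩. Letting t → 0 shows that q = 1.

Instances with a unique optimum are dense. Continuity of F_H and of OPT(H) extends the conclusion to every H.

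(c) Call the solver on the vector with entries H_i e^{εU_i}, where the U_i are independent and uniform on [0,1]. This vector lies between H and e^εH, so the expected ratio on H is at most e^ερ.

The query distributions for H and H′ have total variation distance at most τ = ε^{-1}Σ_i |ln H_i − ln H′_i|. We can therefore couple the outputs to agree except with probability at most τ. This gives

$$W_1(F_H,F_{H'})\le\|H-H'\|_1+\tau\|H\|_1,$$

which is a Lipschitz bound on compact subsets of (0,∞)^d. ∎

### B.5 Proof of Theorem 3.5

To *insert* a vertex y into a maximal independent set J, remove the neighbors of y, add y, and extend the result greedily in index order. Call the insertion *cheap* if y has at most L neighbors in J. A cheap insertion lowers the size by less than L.

**Lemma B.4.** *If a sequence of cheap insertions starts at size at least v and ends at size at most v, then one of its sets has size in [v, v+L).*

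*Proof.* Take the last set of size at least v. If it ends the sequence, its size is v. Otherwise its successor has size below v, so its own size is below v+L. ∎

**Following a greedy run.** Consider any greedy run, with currently selected set Y and remaining set R = V∖N[Y]. Start with an arbitrary maximal independent set J, and insert each vertex into J as it is selected.

Throughout this process Y ⊆ J ⊆ Y∪R. In particular, every neighbor in J of a vertex of R lies in R. By maximality, J meets R whenever R is nonempty. At the end, J = Y.

**The target size.** Let 𝓕(G) be the family of outputs of all greedy runs that obey the following rule. If some vertex has degree at most L in G[R], select the first such vertex. Otherwise select any vertex of R. Each free choice removes more than L vertices, so there are at most n^{n/L} runs.

From any maximal independent set J, we can reach a member of 𝓕(G) by cheap insertions in polynomial time. The forced selections are cheap, and at each free choice we select a vertex of J∩R.

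Let dist(G,G′) be the number of pairs on which two graphs on V differ. Define

$$g(G)=\max\Big\{n-|f(G)|,\ \max_{J\in\mathcal F(G)}|J|\Big\},\qquad v(G)=\max_{G'}\big\{g(G')-L\,\mathrm{dist}(G,G')\big\}.$$

One edge changes v by at most L, and v ≥ g. Since 0 ≤ g ≤ n, only graphs within distance n/L matter. Thus v is computable within the stated budget.

**The solver.** Take a maximizing G′ and an independent set of G′ that attains g(G′). Delete one endpoint of each edge of G inside this set, and extend what remains to a maximal independent set J of G. Then |J| ≥ g(G′)−dist(G,G′) ≥ v(G).

Walk from J to a member of 𝓕(G), whose size is at most g(G) ≤ v(G). By Lemma B.4, the walk contains a set of size in [v(G), v(G)+L). Return its complement.

The sizes returned on adjacent graphs differ by less than 2L. The cover is no larger than f(G), because v(G) ≥ n−|f(G)|. ∎

### B.6 Proof of Theorem 3.6

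We now allow L to be any positive real number. Call an order π *gentle* for (G,J) if following its greedy run from J uses only cheap insertions.

**Lemma B.5.** *For every graph G and maximal independent set J, a uniformly random order is gentle with probability at least e^{−n/L}.*

*Proof.* We show by induction on t = |R| that, from any state, all remaining insertions are cheap with probability at least e^{−t/L}. The case t = 0 is trivial.

Let A ⊆ R consist of the vertices whose insertion is cheap, and let d(y) be the degree of y in G[R]. Each vertex of R∖A has more than L neighbors in J∩R, and J∩R ⊆ A. Therefore Σ_{y∈A} d(y) ≥ L(t−|A|). The next selected vertex is uniform in R, so the probability is at least

$$\frac1t\sum_{y\in A}e^{-(t-1-d(y))/L}\ \ge\ \frac{e^{-t/L}}{t}\sum_{y\in A}\Big(1+\frac{d(y)}L\Big)\ \ge\ e^{-t/L}.\qquad∎$$

**The seed.** Set L = n/ln n, k = 2n³ and ℓ = 2nk = 4n⁴. Let the seed be π₁,…,π_ℓ, and write g_i(G) = |I(G,π_i)|. Call the seed *good* if both of the following hold.

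1. For every pair (G,J), at least k of the orders are gentle.
2. For every pair (G,e), we have Σ_i (g_i(G)−g_i(G+e))² ≤ 2ℓ.

For a fixed pair in the first condition, Lemma B.5 gives at least 2k gentle orders in expectation. By the Chernoff bound, the condition fails with probability at most e^{−k/4} ≤ e^{−4n²/3}.

In the second condition, the summands are independent, lie in [0,n²], and have mean at most 1 by Theorem 3.1. The Chernoff bound gives failure probability at most e^{−ℓ/(3n²)} = e^{−4n²/3}.

Each condition involves at most 2^{n(n+1)/2} pairs. So the seed is good except with probability at most 2^{n²}e^{−4n²/3} ≤ 2^{−n}.

**The solver.** Let v(G) be the average of the k largest values g_i(G). Let J be the first largest set among the I(G,π_i), so that |J| ≥ v(G). Starting from J each time, follow each of the ℓ greedy runs. Return the complement of the first set encountered whose size is in [v(G), v(G)+L). If there is none, return V∖J. For every seed, this solver is irredundant and runs in polynomial time.

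Suppose the seed is good. Fewer than k of the values g_i(G) exceed v(G), so some gentle run ends at size at most v(G). By Lemma B.4, the solver finds a set in the required range.

Finally, v(G) is the maximum, over all sets of k indices, of the average of g_i(G) on that set. The Cauchy–Schwarz inequality and the second condition give

$$|v(G)-v(G+e)|\le\sqrt{2\ell/k}=2\sqrt n .$$

The returned costs therefore differ by at most n/ln n + 2√n. ∎
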